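# An Elementary Derivation of the Optimal Beamforming Structure in Coordinated Multicell Transmission

Claude

*Autonomous unpublished manuscript*

***Abstract*—Optimal downlink transmission to single-antenna terminals, under per-base station power constraints and single-user detection, is known to be achieved by beamformers that maximize generalized Rayleigh quotients with one parameter per base station and terminal. The usual derivations combine a rank-one argument, a convex reformulation, and Lagrange duality. We replace all three by the unconstrained minimization of a sum of exponentials. The published closed-form beamformer follows whenever its matrix is invertible. In the singular case, it holds up to a null vector and as a limit, and counterexamples show that such a qualification is necessary.**

## I. INTRODUCTION

Cooperating base stations have to balance signal power against interference, and finding the best balance is in general a non-convex problem. The form of the solution is nevertheless simple. Björnson, Bengtsson, and Ottersten [1, Theorem 3] showed that the optimal beamformers maximize generalized Rayleigh quotients with a common set of parameters in $[0,1]$, both for weighted sum rate maximization and under individual rate constraints. They also expressed the beamformers by a Moore-Penrose inverse.

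The proof in [1] and its extended version [2] first reduces the signal correlation matrices to rank one. It then forms a second-order cone program as in [3], applies strong duality as in [4], and solves a generalized eigenvalue problem. The shortest derivations that we know, in [5, Appendix] and [6], read the beamformer from a stationarity condition of the Lagrangian. They still import or assume rank-one optimality, and they obtain their multipliers from the cone program. The derivation in [6] is carried out for a total power constraint. A geometric approach was taken in [7], but with separate parameters for each transmitter.

In this paper, the parameters are written down explicitly as normalized exponentials. They are then strictly positive, so a single gradient equation gives both the rank and the direction of the transmission. The contributions are as follows:

- The Rayleigh quotient structure is proved for both problems in [1], with arbitrary channels and cooperation clusters. The only tools are compactness, the vanishing of a gradient at an unconstrained minimum, and the Cauchy-Schwarz inequality.
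- The closed form in [1] is proved when its matrix is invertible. Otherwise it is proved up to a null vector, and as a limit. *Without such a qualification it is false*, as we show for each of the two problems.
- For the weighted sum rate, the closed form is shown to be exact under the linear independence condition in [1, Theorem 1]. For positive rate targets and a positive optimal value, the duality in [1] is recovered as an equality of values.

The ingredients have precedents. Multipliers were obtained as limits of penalty weights by McShane [8], and a sum of exponentials is used to prove Gordan's theorem in [9, Sec. 2.2]. Exponential penalties serve as a numerical tool for beamforming in [10]. Optimizing over a factor of a semidefinite matrix is the approach of [11]. Our stationarity equation has the same form as those in [5], [6], and reading off the rank from such an equation is familiar from semidefinite relaxation. What we add is their combination into a direct proof. None of the cited results is used in it.

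*Notation:* The conjugate transpose and the Moore-Penrose inverse of $\mathbf X$ are written $\mathbf X^H$ and $\mathbf X^\dagger$. The Euclidean and Frobenius norms are both written $\|\cdot\|$.

## II. SYSTEM MODEL

The model is that of [1], with $K_t$ base stations and $K_r$ single-antenna terminals. Base station $\mathrm{BS}_j$ has the power budget $P_j>0$, reaches the terminals in $\mathcal C_j$, and sends data to those in $\mathcal D_j\subseteq\mathcal C_j$. Its channel to terminal $\mathrm{MS}_k$ is $\mathbf h_{jk}$, and the noise power at $\mathrm{MS}_k$ is $\sigma_k^2>0$.

Only the antennas that serve $\mathrm{MS}_k$ matter for its signal, so we restrict its correlation matrix $\mathbf S_k\succeq\mathbf 0$ to them. Let $\mathbf E_{jk}$ be the diagonal projection onto those of these antennas that belong to $\mathrm{BS}_j$. Then $\sum_j\mathbf E_{jk}=\mathbf I$.

Let $\mathbf g_{ik}$ be the channel from these antennas to $\mathrm{MS}_i$. It stacks the vectors $\mathbf h_{ji}$ over all $j$ with $k\in\mathcal D_j$, with a zero block if $i\notin\mathcal C_j$. We write $\mathbf g_k=\mathbf g_{kk}$. With interference treated as noise, the signal-to-interference-and-noise ratio (SINR) is

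$$
\mathrm{SINR}_k=\frac{\mathbf g_k^H\mathbf S_k\mathbf g_k}{\sigma_k^2+\sum_{i\ne k}\mathbf g_{ki}^H\mathbf S_i\mathbf g_{ki}},
$$

and the power constraints are

$$
\sum_k\operatorname{tr}\{\mathbf E_{jk}\mathbf S_k\}\le P_j\quad\forall j. \tag{1}
$$

### A. Problem Formulations

For weights $\mu_k>0$, the first problem is

$$
\underset{\mathbf S_k\succeq\mathbf 0}{\text{maximize}}\ \ \sum_k\mu_k\log_2(1+\mathrm{SINR}_k)\quad\text{subject to (1)}. \tag{P1}
$$

For rate targets $\gamma_k\ge0$, not all zero, put $t_k=2^{\gamma_k}-1$. The second problem seeks the largest noise scaling at which the targets can be met:

$$
\begin{aligned}
\underset{\mathbf S_k\succeq\mathbf 0,\ \alpha\ge0}{\text{maximize}}\quad&\alpha\\
\text{subject to}\quad&\text{(1)},\quad \mathbf g_k^H\mathbf S_k\mathbf g_k\ge t_k\Big(\alpha^2\sigma_k^2+\sum_{i\ne k}\mathbf g_{ki}^H\mathbf S_i\mathbf g_{ki}\Big)\ \ \forall k.
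\end{aligned}\tag{P2}
$$

Both feasible sets are nonempty and compact, so both optima are attained.

## III. BEAMFORMING STRUCTURE FROM UNCONSTRAINED MINIMIZATION

For parameters $a_j,b_k\ge0$, define

$$
\mathbf M_k=\sum_ja_j\mathbf E_{jk}+\sum_{i\ne k}b_i\,\mathbf g_{ik}\mathbf g_{ik}^H,\qquad
Q_k(\mathbf v)=\frac{|\mathbf g_k^H\mathbf v|^2}{\mathbf v^H\mathbf M_k\mathbf v}. \tag{2}
$$

This is the quotient in [1, Eq. (8)]. We take it to be $0$ if the numerator vanishes and $+\infty$ if only the denominator does. Apart from a normalization that we absorb in $c_k$, the closed form in [1, Eq. (9)] is

$$
\mathbf w_k=c_k\mathbf M_k^\dagger\mathbf g_k,\qquad c_k\in\mathbb C. \tag{3}
$$

**Theorem 1.** Each of (P1) and (P2) has an optimal solution $\mathbf S_k=\mathbf w_k\mathbf w_k^H$ and parameters $a_j,b_k\in[0,1]$, with $\sum_ja_j+\sum_kb_k=1$, such that the following holds for all nonzero $\mathbf w_k$:

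i) $\mathbf w_k$ maximizes $Q_k$.

ii) $\mathbf w_k=c_k\mathbf M_k^\dagger\mathbf g_k+\mathbf z_k$ for some $c_k\in\mathbb C$ and some $\mathbf z_k$ with $\mathbf M_k\mathbf z_k=\mathbf 0$. In particular, (3) holds if $\mathbf M_k$ is invertible.

iii) The beamformers and parameters are the limit of a sequence along which every $\mathbf M_k$ is invertible and (3) holds.

*Proof:* Fix an optimal solution. For (P1), let $t_k$ be its SINRs. For (P2), replace $\sigma_k^2$ by $\alpha^2\sigma_k^2$ with the optimal $\alpha$. We may assume $\alpha>0$, since otherwise zero beamformers are optimal. Terminals with $t_k=0$ are given $\mathbf w_k=\mathbf 0$ and $b_k=0$ and are removed.

Write $\mathbf S_k=\mathbf W_k\mathbf W_k^H$ with square matrices $\mathbf W_k$, collected in $\mathbf W$, and define

$$
p_j(\mathbf W)=\sum_k\|\mathbf E_{jk}\mathbf W_k\|^2-P_j,\qquad
f_k(\mathbf W)=\sigma_k^2+\sum_{i\ne k}\|\mathbf g_{ki}^H\mathbf W_i\|^2-\frac{\|\mathbf g_k^H\mathbf W_k\|^2}{t_k}.
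$$

Let $m$ be the number of these functions. They are all nonpositive at the fixed solution, and any point where they are all nonpositive is optimal.

*Step 1: Minimize.* For $n=1,2,\dots$, consider the smooth function

$$
F_n(\mathbf W)=\sum_je^{np_j(\mathbf W)}+\sum_ke^{nf_k(\mathbf W)}.
$$

Since $\sum_jp_j=\sum_k\|\mathbf W_k\|^2-\sum_jP_j$, this function tends to infinity with $\mathbf W$ and therefore has a minimizer. Comparison with the fixed solution gives $F_n\le m$ at the minimizer, so there

$$
p_j\le\frac{\ln m}{n},\qquad f_k\le\frac{\ln m}{n}\qquad\forall j,k. \tag{4}
$$

*Step 2: Differentiate.* At the minimizer, put

$$
a_j=e^{np_j}/F_n,\qquad b_k=e^{nf_k}/F_n. \tag{5}
$$

These numbers are positive and sum to one. The derivative of $F_n$ with respect to the conjugate of $\mathbf W_k$ is $nF_n\big(\mathbf M_k-\frac{b_k}{t_k}\mathbf g_k\mathbf g_k^H\big)\mathbf W_k$, and it vanishes. Thus every vector $\mathbf w_k$ in the column space of $\mathbf W_k$ satisfies

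$$
\mathbf M_k\mathbf w_k=c_k\mathbf g_k,\qquad c_k=\frac{b_k}{t_k}\,\mathbf g_k^H\mathbf w_k. \tag{6}
$$

The matrix $\mathbf M_k\succeq(\min_ja_j)\mathbf I$ is invertible, so this column space lies on the line spanned by $\mathbf M_k^{-1}\mathbf g_k$. Hence $\mathbf W_k\mathbf W_k^H=\mathbf w_k\mathbf w_k^H$ for a vector $\mathbf w_k$ that satisfies (6) and (3). Replacing $\mathbf W_k$ by $\mathbf w_k$ changes none of the values $p_j,f_i$.

*Step 3: Let $n\to\infty$.* The beamformers are bounded by (4), and the parameters lie in $[0,1]$. Pass to a convergent subsequence. Its limit has $p_j\le0$ and $f_k\le0$, so it is optimal and satisfies iii). It also satisfies (6), which gives ii) with $\mathbf z_k=(\mathbf I-\mathbf M_k^\dagger\mathbf M_k)\mathbf w_k$.

For i), note that $f_k\le0$ forces $\mathbf g_k^H\mathbf w_k\ne0$. By (6),

$$
\mathbf w_k^H\mathbf M_k\mathbf w_k=\frac{b_k}{t_k}|\mathbf g_k^H\mathbf w_k|^2 .
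$$

If $b_k=0$, then $Q_k(\mathbf w_k)=+\infty$. If $b_k>0$, then $Q_k(\mathbf w_k)=t_k/b_k$ and $c_k\neq0$. For every $\mathbf v$, (6) and the Cauchy-Schwarz inequality then give

$$
|\mathbf g_k^H\mathbf v|^2=\frac{|\mathbf w_k^H\mathbf M_k\mathbf v|^2}{|c_k|^2}\le\frac{\mathbf w_k^H\mathbf M_k\mathbf w_k}{|c_k|^2}\,\mathbf v^H\mathbf M_k\mathbf v=\frac{t_k}{b_k}\,\mathbf v^H\mathbf M_k\mathbf v.\qquad■
$$

Observe that the fixed solution only supplied achievable targets $t_k$. The same proof therefore covers every Pareto optimal point of the rate region, including those that maximize no weighted sum.

## IV. VALIDITY OF THE CLOSED-FORM EXPRESSION

The proof of Theorem 1 is complete, and this section examines the null vector $\mathbf z_k$. Singular matrices are known to need care in this context. A range condition had to be added to a lemma in [4] (see [12]), and the stationarity condition in [5] determines the beamformer only up to a null vector.

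We first show that $\mathbf z_k$ vanishes for (P1) under the condition in [1, Theorem 1]. A related positivity result for multipliers, under full-rank channels, is proved in [13].

**Theorem 2.** For (P1), the construction in Theorem 1 gives $b_k>0$, and hence a finite quotient, whenever $\mathbf w_k\ne\mathbf 0$. If in addition $\mathbf h_{jk}\notin\operatorname{span}\{\mathbf h_{ji}:i\in\mathcal C_j\setminus\{k\}\}$ for all $j$ with $k\in\mathcal D_j$, then $\mathbf M_k$ is invertible and (3) holds.

*Proof:* Let $\delta_n$ be the value of $-f_k$ at the $n$th minimizer, where $b_k\ge e^{-n\delta_n}/m$. If the limit of $b_k$ were zero, then $n\delta_n\to\infty$ along the subsequence.

At the minimizers, $\mathrm{SINR}_i=t_i(1-f_i/I_i)$, where the noise plus interference $I_i$ is bounded and at least $\sigma_i^2$. By (4), every SINR is therefore at least $t_i-O(1/n)$, while $\mathrm{SINR}_k$ exceeds $t_k$ by at least a positive constant times $\delta_n$.

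Dividing all beamformers by $\sqrt{1+\ln m/(n\min_jP_j)}$ enforces (1) and lowers each SINR by $O(1/n)$. All SINRs are bounded, so the resulting weighted sum rate is at least the optimum plus $\kappa\delta_n-O(1/n)$ for some $\kappa>0$. This is impossible for large $n$. Thus $b_k>0$ and $c_k\ne0$.

The block of (6) that belongs to a serving $\mathrm{BS}_j$ reads

$$
a_j\mathbf w_{jk}+\sum_{i\in\mathcal C_j\setminus\{k\}}b_i(\mathbf g_{ik}^H\mathbf w_k)\,\mathbf h_{ji}=c_k\mathbf h_{jk},
$$

where $\mathbf w_{jk}$ is the corresponding block of $\mathbf w_k$. The span condition excludes $a_j=0$ for every such $j$, so $\mathbf M_k\succ\mathbf 0$. ■

In the next two examples, no optimal solution has the form (3), whatever parameters are chosen.

**Example 1 (P2).** Take two base stations and two terminals with $P_j=\sigma_k^2=t_k=1$. Let $\mathcal D_1=\mathcal C_1=\{1\}$ and $h_{11}=1$. Let $\mathcal D_2=\{2\}$, $\mathcal C_2=\{1,2\}$, $\mathbf h_{21}=[1,0]^T$, and $\mathbf h_{22}=[1,1]^T$.

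The constraint of $\mathrm{MS}_1$ implies $\alpha^2+|\mathbf h_{21}^H\mathbf w_2|^2\le1$, and $\alpha=1$ is attained by $w_1=1$ and $\mathbf w_2=[0,1]^T$. Every optimal $\mathbf w_2$ is therefore nonzero and has a zero first entry. However, $\mathbf M_2=\operatorname{diag}(a_2+b_1,a_2)$, so the first entry of $\mathbf M_2^\dagger\mathbf g_2$ vanishes only if $\mathbf M_2=\mathbf 0$. Hence (3) fails.

Here $\mathbf w_2$ maximizes $Q_2$ only when $a_2=0$, so infinite quotients cannot be excluded from Theorem 1 either.

**Example 2 (P1).** Take five single-antenna base stations with $P_j=1$, and three terminals with noise powers $(1,5,1)$ and weights $(1,21,1)$. For $j=1,2,3$, let $\mathcal D_j=\{1\}$ and $\mathcal C_j=\{1,2,3\}$, with

$$
\mathbf g_1=\mathbf g_{21}=\mathbf u=[1,1,1]^T,\qquad\mathbf g_{31}=\mathbf d=[1,2,3]^T.
$$

Let $\mathcal D_4=\mathcal C_4=\{2\}$ and $\mathcal D_5=\mathcal C_5=\{3\}$, with unit channels. These two base stations cause no interference and use full power.

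With $x=\mathbf u^H\mathbf S_1\mathbf u\in[0,9]$ and $y=\mathbf d^H\mathbf S_1\mathbf d\geq0$, the objective in nats is

$$
\ln(1+x)+21\ln\Big(1+\frac1{5+x}\Big)+\ln\Big(1+\frac1{1+y}\Big).
$$

It decreases in $y$, and its derivative in $x$ is $\frac{(x-1)(x-9)}{(1+x)(5+x)(6+x)}$. Its unique maximum is thus at $(x,y)=(1,0)$, which is attained by $\mathbf w=[1,1,-1]^T$.

Up to phase, no other beamformer attains it. Indeed, $\mathbf u^H\mathbf w=1$ and $\mathbf d^H\mathbf w=0$ imply that the first entry minus the third equals $2$. The power constraints then fix these two entries, and hence the second.

Suppose that $\mathbf w=c\,\mathbf M_1^\dagger\mathbf u$, where $\mathbf M_1=\operatorname{diag}(a_1,a_2,a_3)+b_2\mathbf u\mathbf u^H+b_3\mathbf d\mathbf d^H$. Then $\mathbf w$ is in the range of $\mathbf M_1$, and there are two cases.

- If $\mathbf u$ is in this range, then $\mathbf M_1\mathbf w=c\,\mathbf u$, that is, $[a_1,a_2,-a_3]^T=(c-b_2)\mathbf u$. This forces $a_1=a_2=a_3=0$, so $\mathbf w\in\operatorname{span}\{\mathbf u,\mathbf d\}$. But $[1,-2,1]^T$ is orthogonal to $\mathbf u$ and $\mathbf d$ and not to $\mathbf w$.
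- Otherwise $b_2=0$ and $\mathbf M_1$ is singular. Among $\mathbf d$ and the three coordinate vectors, any three are linearly independent, so the range is spanned by at most two of them. No nonzero combination of two of them has three entries of equal modulus, whereas $\mathbf w$ does.

Both cases are contradictory, so (3) fails.

## V. DUALITY AS A CONSEQUENCE

Duality was not needed above, but the equality of values in [1, Theorem 2] can be read from the same construction. Put $A=\sum_kb_k\sigma_k^2$ and $B=\sum_ja_jP_j$, with the original noise powers. Call parameters $a_j\ge0$, $b_k>0$ *admissible* if $b_k\max_{\mathbf v}Q_k(\mathbf v)=t_k$ for all $k$. This means that they meet the targets in the virtual uplink.

**Corollary 1.** Suppose that all $\gamma_k$ and the optimal value $\alpha$ of (P2) are positive. Then $\alpha$ is the infimum of $\frac1{4A}+B$ over the admissible parameters.

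*Proof:* With the noise powers $\alpha^2\sigma_k^2$ in $f_k$, we have the identity

$$
\sum_ja_jp_j+\sum_kb_kf_k=\alpha^2A-B+\sum_k\operatorname{tr}\Big\{\mathbf W_k^H\Big(\mathbf M_k-\frac{b_k}{t_k}\mathbf g_k\mathbf g_k^H\Big)\mathbf W_k\Big\}. \tag{7}
$$

For admissible parameters the traces are nonnegative, and at an optimal solution the left side is nonpositive. Thus $\frac1{4A}+B\ge\frac1{4A}+\alpha^2A\ge\alpha$.

Conversely, for large $n$ the $n$th minimizer has $\mathbf g_k^H\mathbf w_k\ne0$ by (4). The Cauchy-Schwarz argument in Step 3 then shows that the parameters (5) are admissible. At this minimizer, the traces in (7) vanish by (6).

Since $\alpha$ is optimal, no $\mathbf W$ makes all $p_j$ and $f_k$ negative, so $F_n\ge1$. Each term on the left of (7) has the form $xe^{nx}/F_n$ with $x\le(\ln m)/n$, and therefore tends to zero. In the limit $\alpha^2A=B$, and both sides are positive because the parameters sum to one.

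Admissibility is preserved when all parameters are scaled by a common positive factor. Scaling so that $A=1/(2\alpha)$ gives $\frac1{4A}+B\to\alpha$. ■

## VI. CONCLUSION

The optimal beamforming structure for dynamic cooperation clusters was derived by minimizing a sum of exponentials and passing to a limit. Since the resulting weights are positive, rank-one optimality and the beamforming directions follow from the same linear equation. The Rayleigh quotient characterization holds for all channels, provided that infinite quotients are allowed. The pseudoinverse formula is exact when its matrix is invertible. In general it requires a null vector or a limit.
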